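\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\vep}{\varepsilon}
\newcommand{\fs}{\text{ for some }}

\begin{document}

\title{\bf Bernoulli Trials Are Least Favorable for\\ Sequential Sampling of Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that the running sum of i.i.d.\ random variables in $[0,1]$ ever reaches a given
integer boundary. We prove that, among all distributions with a given mean, this probability is maximized by
the Bernoulli distribution, provided that its value for that distribution is below an absolute constant.
Nothing is assumed about the shape of the boundary, the number of inspections or the horizon. A second
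inequality is explicit and holds at every level, for independent variables that need not be identically
distributed: if Bernoulli trials reach a boundary with probability $\alpha\le 1/2$, then the bounded variables
get $1/5$ above it with probability at most $1-\sqrt{1-2\alpha}$. Exact sequential designs for binary data
therefore carry over to bounded data, without randomization, union bounds over time or exponential
inequalities. For inverse sampling with any set of integer thresholds, we find the exact worst-case
probabilities of stopping too early and too late at small levels, and we give an essentially optimal
simultaneous confidence band at all levels.
\end{abstract}

\section{Introduction}

Many Monte Carlo experiments and statistical trials are run by watching a single number, the sum of the
observations collected so far. The experimenter draws a conclusion when the sum reaches a boundary, and the
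reliability of the conclusion is a boundary crossing probability. For Bernoulli observations this probability
is given by an elementary recursion. If the observations are only known to lie in $[0,1]$, it depends on an
unknown distribution and has to be bounded.

Inverse sampling shows what this costs. Dagum, Karp, Luby and Ross \cite{DKLR} estimate a mean with relative
error $\vep$ and confidence $1-\delta$ by sampling until the sum reaches a threshold. Chen \cite{Chen} closed
a gap in their proof and lowered the threshold to about $2\vep^{-2}\ln(2/\delta)$. For Bernoulli variables he
also gave a method for computing the smallest threshold exactly. His treatment of bounded variables rests on
Hoeffding's inequality \cite{H63}, and the resulting threshold is almost twice the Bernoulli one when
$\delta=0.05$ and $\vep$ is small. The Bernoulli theory was sharpened by Mendo and Hernando \cite{MH} and by
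Huber \cite{Huber}, and schemes with several stages were developed in \cite{Chen2,Chen3}. One can reduce bounded
data to binary data by tossing a coin of bias $X_i$ for each observation $X_i$. This, however, raises the
variance to its largest possible value, and it makes the conclusion depend on the coins. The natural question
is whether a boundary calibrated for Bernoulli trials can be used with the sum of the observations itself.

For one fixed sample size much is known. Bentkus \cite{Bentkus} bounded the tail of the sum at integer levels by
$e$ times a binomial tail. Exact bounds for symmetric variables are in \cite{DJS}. Gaffke's confidence bound,
which reduces to the exact binomial bound on binary data, was recently proved valid by Vlassis and Thomas
\cite{VT}. Less is known when the sum is inspected repeatedly. Howard et al.\ \cite{HRMS} obtain curved
boundaries by mixing or stitching exponential bounds, and Kuchibhotla and Zheng \cite{KZ} stitch bounds of
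Bentkus's type. Methods based on betting \cite{WR,MR} adapt to the variance, but they replace the sum by another
statistic. The closest work known to us is that of Storopoli \cite{Sto}, who finds sharp bounds for
\emph{adapted} sums in terms of their compensators, including crossing bounds for indicators. In that setting
the error of a procedure calibrated for independent trials can double. The same happens with a constant
conditional mean (Appendix D), so no argument that uses only the martingale property can answer our question.

We show that for independent samples the answer is affirmative. Below an absolute level, the Bernoulli
distribution is exactly the worst case, for every mean and every integer boundary. The level produced by our
proof is very small. We therefore prove a second inequality, with explicit constants, that holds at all levels.
It shows, for instance, that a boundary of Bernoulli level $0.025$ has level below $0.0254$ for all bounded
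variables with the same mean once it is raised by $1/5$.

Section 2 states the two comparison theorems. Section 3 applies them to inverse sampling, Section 4 works out an
example on bit error rates, and Section 5 concludes. The proofs occupy Appendices A, B and C. Appendix D shows
why the hypotheses are needed.

We write $x_+=\max(x,0)$, and $\lfloor x\rfloor$, $\lceil x\rceil$ for the floor and ceiling of $x$. The standard
normal distribution function is $\Phi$. The sample sum is $S_n=X_1+\cdots+X_n$, with $S_0=0$. An \emph{upper
boundary} is a sequence $(b_n)_{n\ge1}$ in $\mathbb{Z}\cup\{\infty\}$, and a \emph{lower boundary} is a sequence
$(a_n)_{n\ge1}$ in $\mathbb{Z}\cup\{-\infty\}$. An infinite value means that the sum is not inspected at that
sample size.

\section{General Sequential Sampling}

Our main result is the following.

\begin{theorem}\label{exact}
There is an absolute constant $\alpha_0\in(0,1)$ with the following property. Let $X_1,X_2,\ldots$ be i.i.d.\
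random variables with $0\le X_i\le1$ and $\E[X_i]=\mu\in(0,1)$. Let $K_n$ be the number of successes in the first
$n$ of a sequence of Bernoulli trials with parameter $\mu$.

(I) For every upper boundary,
\[
\Pr\{S_n\ge b_n\fs n\}\le\Pr\{K_n\ge b_n\fs n\},
\]
provided that the right side is at most $\alpha_0$.

(II) For every lower boundary,
\[
\Pr\{S_n\le a_n\fs n\}\le\Pr\{K_n\le a_n\fs n\},
\]
provided that the right side is at most $\alpha_0$.
\end{theorem}

The proof is in Appendix A. Both inequalities are equalities for Bernoulli variables, so they cannot be improved
for any mean or any boundary. The constant $\alpha_0$ is effective, but we have not evaluated it, and the value
implicit in the proof is far below the levels used in practice. Those levels are covered by the next theorem.
Define
\[
\psi(\alpha)=1-\sqrt{(1-2\alpha)_+}=\alpha+\tfrac12\alpha^2+O(\alpha^3).
\]

\begin{theorem}\label{explicit}
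Let $X_1,X_2,\ldots$ be independent random variables with $0\le X_i\le1$ and $\E[X_i]=\mu_i$. Let
$Y_1,Y_2,\ldots$ be independent random variables, let $(b_n)$ be an upper boundary, and put
\[
\alpha=\Pr\{Y_1+\cdots+Y_n\ge b_n\fs n\},\qquad \beta(c)=\Pr\{S_n\ge b_n+c\fs n\}.
\]

(I) If each $Y_i$ is Bernoulli with mean $\mu_i$, then $\beta(1/5)\le\psi(\alpha)$ and
$\beta(0)\le\psi(1.28\,\alpha)$.

(II) If each $Y_i$ is Poisson with mean $\mu_i$, then $\beta(4)\le\psi(\alpha)$.

(III) If $0\le Y_i\le1$ and $\E[\phi(X_i)]\le\E[\phi(Y_i)]$ for all $i$ and all convex $\phi$, then
$\beta(2.2)\le\psi(\alpha)$. Here the $b_n$ need not be integers.

(IV) Statements (I)--(III) also hold for lower boundaries, with
$\alpha=\Pr\{Y_1+\cdots+Y_n\le a_n\fs n\}$ and $\beta(c)=\Pr\{S_n\le a_n-c\fs n\}$.
\end{theorem}

The proof is in Appendix B. The shifts are measured on the scale of the sum, whose fluctuations are of order
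$\sqrt n$, and they do not grow with the horizon. Since $\psi(\delta/2-\delta^2/8)=\delta/2$, statements (I) and
(IV) turn binomial boundaries into a confidence sequence for a bounded mean.

\begin{corollary}
Let $\delta\in(0,1)$. For each $m\in(0,1)$, let $(a_n(m))$ and $(b_n(m))$ be lower and upper boundaries, each of
which is reached by Bernoulli trials with parameter $m$ with probability at most $\delta/2-\delta^2/8$. If the
$X_i$ are independent, lie in $[0,1]$ and have common mean $\mu\in(0,1)$, then with probability at least
$1-\delta$,
\[
\mu\in\bigl\{m:\ a_n(m)-\tfrac15<S_n<b_n(m)+\tfrac15\bigr\}\qquad\text{for all }n.
\]
\end{corollary}

The theorems apply in the same way to a sequential test that rejects $\mu\le\mu_0$ when the sum reaches an upper
boundary, because the Bernoulli crossing probability increases with the mean. If the test may also stop for
futility, its Bernoulli level must be computed without credit for such stopping.

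\section{Multistage Inverse Sampling}

Let the $X_i$ be as in Theorem \ref{exact}. For a positive integer $\gamma$, let
\[
\bn_\gamma=\min\{n:S_n\ge\gamma\},\qquad \bm_\gamma=\min\{n:K_n\ge\gamma\}
\]
be the sample sizes of inverse sampling and of inverse binomial sampling. An experimenter may look at the
estimate $\gamma/\bn_\gamma$ at several thresholds before deciding to stop, so we want guarantees that hold at all
of them together. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one.

\begin{theorem}\label{inverse}
Let $\gamma$ range over a given set of positive integers, finite or infinite. Let
$\ell_\gamma,u_\gamma,t_\gamma,t'_\gamma$ be positive numbers, and let $\delta\in(0,1)$.

(I) Fix $\mu\in(0,1)$. With suprema taken over all distributions on $[0,1]$ with mean $\mu$,
\begin{align*}
\sup\Pr\{\bn_\gamma\le\ell_\gamma\fs\gamma\}&=\Pr\{\bm_\gamma\le\ell_\gamma\fs\gamma\},\\
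\sup\Pr\{\bn_\gamma\ge u_\gamma\fs\gamma\}&=\Pr\{\bm_{\gamma+1}\ge u_\gamma\fs\gamma\}.
\end{align*}
Each identity holds provided that its right side is at most $\alpha_0$.

(II) Suppose that all thresholds are at least $5$ and that
\begin{equation}\label{gam}
\Pr\{\Gamma_{\gamma-4}\le t_\gamma\fs\gamma\}\le\frac\delta2-\frac{\delta^2}8,\qquad
\Pr\{\Gamma_{\gamma+5}\ge t'_\gamma\fs\gamma\}\le\frac\delta2-\frac{\delta^2}8 .
\end{equation}
Then, for every distribution on $[0,1]$ with mean $\mu\in(0,1)$,
\begin{equation}\label{band}
\Pr\Bigl\{\mu\le\frac{t_\gamma}{\bn_\gamma}\fs\gamma\Bigr\}\le\frac\delta2,\qquad
\Pr\Bigl\{\mu\ge\frac{t'_\gamma}{\bn_\gamma-1}\fs\gamma\Bigr\}\le\frac\delta2 .
\end{equation}

(III) Conversely, if all thresholds are at least $5$ and (\ref{band}) holds for every such distribution, then
\[
\Pr\{\Gamma_\gamma\le t_\gamma\fs\gamma\}\le\frac\delta2,\qquad
\Pr\{\Gamma_{\gamma+1}\ge t'_\gamma\fs\gamma\}\le\frac\delta2 .
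\]
\end{theorem}

The proof is in Appendix C. By (I), at small levels the entire cost of not knowing the distribution is one more
success, on one side only. Condition (\ref{gam}) involves neither the distribution nor its mean. By (III), it
differs from a necessary condition only by a shift of four in the index and by the term $\delta^2/8$.

If $\mu(\bn_\gamma-1)<t'_\gamma$, then $\mu\bn_\gamma<t'_\gamma+1$. This gives the following statement on
relative precision.

\begin{corollary}\label{rel}
Let all thresholds be at least $5$ and let $\vep_\gamma\in(0,1)$. If (\ref{gam}) holds with
$t_\gamma=\frac{\gamma}{1+\vep_\gamma}$ and $t'_\gamma=\frac{\gamma}{1-\vep_\gamma}-1$, then
\[
\Pr\Bigl\{\Bigl|\frac{\gamma}{\bn_\gamma}-\mu\Bigr|<\vep_\gamma\mu\ \text{ for all }\gamma\Bigr\}\ge1-\delta .
\]
\end{corollary}

\section{An Application Example}

Consider the bit error rate problem of \cite{Chen}. Blocks of $L$ bits are transmitted independently, and $X_i$
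is the fraction of wrong bits in block $i$. Errors within a block may be dependent in any way, so $X_i$ is not a
Bernoulli variable. Its mean is the bit error rate.

Suppose that a simulation reports an estimate at the five thresholds $\gamma_j=j\gamma_1$, $j=1,\ldots,5$. The
$j$th report claims relative error $\vep\sqrt{5/j}$, and all five claims must hold with probability $0.95$. The
user may then stop at any report, for any reason.

The explicit formula of \cite{Chen}, used with $\delta=0.01$ at each report, requires
$\gamma_5\approx2\vep^{-2}\ln200\approx10.6\,\vep^{-2}$ for small $\vep$. To apply Corollary \ref{rel}, let
$\vep\to0$ with $\gamma_5\vep^2\to z^2$. By the central limit theorem, both probabilities in (\ref{gam}) tend to
$\Pr\{\max_{j\le5}W_j/\sqrt j\ge z\}$, where $W_j$ is a standard Gaussian random walk. This is the probability
behind Pocock's constant $2.413$ \cite{Pocock}. Allowing for the term $\delta^2/8$ gives $z\approx2.42$, so that
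$\gamma_5\approx5.9\,\vep^{-2}$. The expected number of blocks is reduced by about $45$ percent. With a single
report the corresponding coefficients are $7.38$ and $3.86$, whereas Bernoulli variables with small means already
require $3.84$. These limits only indicate the size of the saving. For a given $\vep$ one checks (\ref{gam})
directly, and the guarantee involves no approximation.

\section{Concluding Remarks}

For boundary crossing by the sample sum, bounded variables do not need a more conservative theory than Bernoulli
variables. At small levels the Bernoulli calculation gives the exact worst case. At all levels it gives a valid
bound after a shift of $1/5$ and a correction of second order in the level.

Two questions remain. The first is the best value of $\alpha_0$, which is at most $1/2$ by Appendix D. We have
not proved the exact comparison at conventional levels. The second is whether Theorem \ref{exact} extends, like
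Theorem \ref{explicit}, to all independent sequences in $[0,1]$. Our proof uses the equality of the means and of
the variances.

\appendix

\section{Proof of Theorem \ref{exact}}

Statement (II) is statement (I) applied to the variables $1-X_i$, so we prove (I). Let $\alpha$ denote its right
side. We assume $\alpha<1$, which forces $b_n\ge1$ for all $n$.

We compare the two walks one step at a time. Replacing a bounded step by a Bernoulli step helps above the mean,
where the relevant function is convex, and may hurt below it. We first show that the total loss is at most a
constant times the relative variance deficiency $\eta$ defined below. We then show that, when $\alpha$ is small,
the gains made between the mean and the boundary pay for this loss. Both effects are proportional to $\eta$, which
is why no error term remains.

Let $X$ be a copy of $X_1$. Put $p=\mu$ and $q=1-p$, and let $B$ be Bernoulli with mean $p$. Define
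\[
v=\E[X(1-X)],\qquad\eta=\frac{v}{pq}\in[0,1],\qquad\sigma_n^2=npq,\qquad s_n=\sqrt{\sigma_n^2+1}.
\]
The variance of $X$ is $(1-\eta)pq$. The letters $c,C$ denote positive absolute constants that may change from
line to line. Let
\[
\tau=10^{-6},\qquad\kappa_n=\frac{\tau}{\sqrt{\sigma_n^2+\tau}} .
\]
The sequence $\kappa_n$ decreases from $\kappa_0=\sqrt\tau$. Since $s_{n-1}\le s_n\le\sigma_{n-1}+2$,
\begin{equation}\label{kap}
\tau\le\kappa_{n-1}s_n\le3\sqrt\tau\qquad(n\ge1).
\end{equation}
A real number $y$ is always written as $y=k+u$ with $k\in\mathbb{Z}$ and $0<u\le1$. We call $y$ \emph{safe} at
time $n\ge1$ if
\[
k-np\ge\frac{\sigma_n^2}{10s_n}.
\]
In particular, a safe $y$ has $k>np$ and $k\ge1$. Define
\begin{align*}
f_n(l)&=\Pr\{K_n=l\},\qquad g_n(l)=\Pr\{K_n=l,\ K_j<b_j\text{ for }1\le j\le n\},\\
F_n(y)&=\Pr\{S_n\ge y,\text{ or }S_j\ge b_j\fs 1\le j\le n\},\\
G_n(y)&=1-\sum_{l\le k}g_n(l)+g_n(k)(1-u)(1-\kappa_nu),\qquad R_n=F_n-G_n .
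\end{align*}
At the integers, $G_n$ is the Bernoulli version of $F_n$. It is continuous, and it is a convex quadratic between
consecutive integers. We have $R_0\le0$, $R_n(y)=0$ for $y\le0$, and
\begin{equation}\label{flat}
R_n(y)=R_n(b_n)\qquad(y\ge b_n).
\end{equation}
For $y\le b_n$ we have $F_n(y)=\E[F_{n-1}(y-X)]$, and $g_n(l)=pg_{n-1}(l-1)+qg_{n-1}(l)$ for all $l\le k$. Hence
\begin{equation}\label{rec}
R_n(y)=\E[R_{n-1}(y-X)]-\Delta_n(y)-(\kappa_{n-1}-\kappa_n)\,g_n(k)\,u(1-u)\qquad(y\le b_n),
\end{equation}
where
\[
\Delta_n(y)=\E[G_{n-1}(y-B)]-\E[G_{n-1}(y-X)].
\]

To compute $\Delta_n$, define for $0\le t\le1$
\[
w(t)=\E[(B-t)_+]-\E[(X-t)_+]=\E\bigl[\min\{X(1-t),\,t(1-X)\}\bigr].
\]
The first expression gives the integral below, and the second gives the inequalities:
\begin{equation}\label{w}
\int_0^1w=\frac v2,\qquad v\,t(1-t)\le w(t)\le\min\{v,\ p(1-t)\}.
\end{equation}
Since $B$ and $X$ have the same mean, $\Delta_n(y)$ is the integral of $w$ against the distributional second
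derivative of $t\mapsto G_{n-1}(y-t)$. With $g=g_{n-1}$ and $\kappa=\kappa_{n-1}$, this reads
\begin{equation}\label{Delta}
\Delta_n(y)=2\kappa g(k)\int_0^uw+2\kappa g(k-1)\int_u^1w+\bigl[(1-\kappa)g(k-1)-(1+\kappa)g(k)\bigr]w(u).
\end{equation}
The bracket is the jump of $G_{n-1}'$ at $k$.

\begin{lemma}\label{ratio}
The ratio $g_n(l)/f_n(l)$ is nonincreasing in $l\in\{0,\ldots,n\}$.
\end{lemma}

\begin{proof}
The ratio is the probability of staying below the boundary up to time $n$ when the successes occupy a uniformly
random set of $l$ of the $n$ trials. Adding a uniformly chosen new element gives a uniformly random set of size
$l+1$, and it can only raise the path.
\end{proof}

\begin{lemma}\label{step}
Let $n\ge1$.

(i) If $y$ is safe at time $n$, then $f_{n-1}(k)\le f_{n-1}(k-1)$ and
\[
\Delta_n(y)\ge\frac{\kappa_{n-1}v}{3}\bigl[(1-u)g_{n-1}(k-1)+u\,g_{n-1}(k)\bigr].
\]

(ii) For every $y$, $\ -\Delta_n(y)\le v\min\bigl\{2,\ C/(s_n^2+(y-np)^2)\bigr\}$.
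\end{lemma}

\begin{proof}
Write $g=g_{n-1}$, $\kappa=\kappa_{n-1}$ and $x=k-np$.

(i) By (\ref{kap}), $x\ge4\kappa\sigma_n^2$. If $k\le n-1$, then
\[
\frac{f_{n-1}(k)}{f_{n-1}(k-1)}=\frac{(n-k)p}{kq}=1-\frac{x}{\sigma_n^2+qx}\le1-\frac{4\kappa}{1+4\kappa}\le1-3\kappa,
\]
and Lemma \ref{ratio} gives $g(k)\le(1-3\kappa)g(k-1)$. If $k\ge n$, the same bound holds because
$f_{n-1}(k)=g(k)=0$. The bracket in (\ref{Delta}) is therefore at least $\kappa g(k-1)$, so
\[
\Delta_n(y)\ge\kappa\Bigl[v\,g(k)+\bigl(g(k-1)-g(k)\bigr)\Bigl(2\int_u^1w+w(u)\Bigr)\Bigr].
\]
By (\ref{w}), $2\int_u^1w+w(u)\ge v(1-u)(1+4u-2u^2)/3\ge v(1-u)/3$. This proves (i).

(ii) By (\ref{w}), (\ref{Delta}) and Lemma \ref{ratio}, $-\Delta_n(y)\le vD_+$, where
\[
D=(1+\kappa)f_{n-1}(k)-(1-\kappa)f_{n-1}(k-1)\le2 .
\]
We have $f_{n-1}(k)=f_n(k)(1-\frac{x}{nq})$, $f_{n-1}(k-1)=f_n(k)(1+\frac{x}{np})$ and $\kappa\le1/s_n$. Thus
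\[
D\le2f_n(k)\Bigl(\frac1{s_n}+\frac{|x|}{\sigma_n^2}\Bigr).
\]
Suppose that $|x|\ge s_n$. At least $|x|/2$ integers $l$ lie between $np+x/2$ and $k$ inclusive, and each has
$f_n(l)\ge f_n(k)$. Chebyshev's inequality gives $f_n(k)\le8\sigma_n^2/|x|^3$, and so $D\le32/x^2$. Suppose next
that $|x|<s_n$. If $\sigma_n\ge1$, the standard bound $f_n(k)\le C/\sigma_n$ gives $D\le C/s_n^2$. If
$\sigma_n<1$, this follows from $D\le2$. In all cases $D\le C/(s_n^2+x^2)$. Since $|y-k|\le1\le s_n$, statement
(ii) follows.
\end{proof}

The next lemma bounds the total loss. It does not require $\alpha$ to be small.

\begin{lemma}\label{loss}
There is an absolute constant $C_1$ such that $R_n(y)\le C_1\eta\,\sigma_n^2/s_n^2$ for all $n$ and $y$.
\end{lemma}

\begin{proof}
By (\ref{flat}), (\ref{rec}) and Lemma \ref{step}(ii), $R_n\le2nv=2\eta\sigma_n^2$. It remains to show that
$R_n\le C\eta$. As $R_n\le1$, we may assume that $\theta=1-\eta$ lies in $[1/2,1]$.

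Let $\chi(z)=1+t/\sqrt{4+t^2}$, where $t=z+1$. This function is increasing and takes values in $(0,2)$. Its
derivatives satisfy $|\chi^{(j)}(z)|\le C(1+|z|)^{-j-2}$ for $j=1,2,3$. Moreover,
\[
\theta\chi''(z)+z\chi'(z)=\frac{4}{(4+t^2)^{3/2}}\Bigl[t-1-\frac{3\theta t}{4+t^2}\Bigr].
\]
The bracket is at most $t-1/4$ for $t\le0$, and at most $3t/4-1\le-1/10$ for $0\le t\le6/5$. Hence
\begin{equation}\label{ode}
\theta\chi''(z)+z\chi'(z)\le-\frac{c}{1+z^2}\qquad(z\le1/5).
\end{equation}
Let $r_n=\sqrt{\sigma_n^2+M}$ with $M\ge100$, and let $z=(y-np)/r_n$. The variable $\xi=X-p$ is centered, with
$|\xi|\le1$ and $\E[|\xi|^3]\le\E[\xi^2]=\theta pq$. Also $r_n/r_{n-1}=1+pq/(2r_n^2)+O(pq/r_n^4)$. Taylor's
formula gives
\[
\E\Bigl[\chi\Bigl(\frac{y-np-\xi}{r_{n-1}}\Bigr)\Bigr]
=\chi(z)+\frac{pq}{2r_n^2}\Bigl[\theta\chi''(z)+z\chi'(z)+O\Bigl(\frac1{r_n(1+z^2)}\Bigr)\Bigr],
\]
with an absolute implied constant. Fix the absolute constant $M$ so large that the error term is at most half the
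size of the right side of (\ref{ode}). Define the nondecreasing functions
\[
V_n(y)=\chi\bigl(\min\{(y-np)/r_n,\ 1/5\}\bigr).
\]
If $z\le1/5$, we obtain
\[
V_n(y)-\E[V_{n-1}(y-X)]\ge\frac{c\,pq}{s_n^2+(y-np)^2}.
\]
If $z>1/5$, the left side is nonnegative, because $V_n(y)=\chi(1/5)$. In that case
$k-np\ge r_n/5-1\ge r_n/10$, so $y$ is safe and $\Delta_n(y)\ge0$. By Lemma \ref{step}(ii) and $v=\eta pq$, there
is thus an absolute constant $C_2$ such that, for all $n\ge1$ and all $y$,
\[
-\Delta_n(y)\le C_2\eta\bigl(V_n(y)-\E[V_{n-1}(y-X)]\bigr).
\]
Now $R_n\le C_2\eta V_n\le2C_2\eta$ follows by induction. For $y\le b_n$ we use (\ref{rec}), and for $y>b_n$ we use
(\ref{flat}) and the monotonicity of $V_n$.
\end{proof}

While $np$ is very small, the boundary can be close to the mean even though $\alpha$ is small. This initial period
needs its own estimate.

\begin{lemma}\label{start}
If $np\le\tau$, then $R_n(y)\le4nv(1-y)_+$ for all $y$.
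\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being known. By (\ref{flat}) and $b_n\ge1$, it suffices to consider
$0<y\le b_n$. We have
\[
\kappa:=\kappa_{n-1}\ge\frac{\sqrt\tau}2,\qquad g_{n-1}(0)\ge g_n(0)=q^n\ge\frac12,\qquad
\kappa_{n-1}-\kappa_n\ge\frac{\tau pq}{2(2\tau)^{3/2}}\ge6p .
\]
By the induction hypothesis and convexity,
\begin{equation}\label{ih}
\E[R_{n-1}(y-X)]\le4(n-1)v\,\E[(1-y+B)_+].
\end{equation}
If $k\ge1$, then $y$ is safe. For $k\ge2$ the right side of (\ref{ih}) vanishes and $\Delta_n(y)\ge0$. For $k=1$ it
is at most $4\tau v(1-u)$, while Lemma \ref{step}(i) gives $\Delta_n(y)\ge\sqrt\tau\,v(1-u)/12$. In both cases
(\ref{rec}) yields $R_n(y)\le0$.

Let $k=0$. The right side of (\ref{ih}) is at most $4(n-1)v(1-u)+4\tau v$, and (\ref{Delta}) gives
$-\Delta_n(y)\le\frac32w(u)-\kappa\int_0^uw$. By (\ref{rec}), it suffices to verify that
\[
4\tau v+\tfrac32w(u)-\kappa\int_0^uw-3p\,u(1-u)\le4v(1-u).
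\]
For $u\le1/2$, the left side is at most $2v$. For $u>1/2$, (\ref{w}) gives
$\kappa\int_0^uw\ge\sqrt\tau\,v/24\ge4\tau v$ and $3p\,u(1-u)\ge\frac32w(u)$, so the left side is at most zero.
\end{proof}

We next construct a function that carries the gains down to the region where the losses occur. For a constant
$A\ge24$, let
\[
d_n(l)=\Bigl(A-\frac{(l-np)_+}{s_n}\Bigr)_+,\qquad H_n(j)=\sum_{l\ge j}d_n(l)f_n(l)\qquad(j\in\mathbb{Z}),
\]
and extend $H_n$ to the real line by linear interpolation. It is nonnegative and nonincreasing.

\begin{lemma}\label{corr}
Let $n\ge1$.

(i) If $y$ is not safe at time $n$, then $H_n(y)\ge A\sigma_n^2/(256s_n^2)$.

(ii) Let $f^*(l)=f_{n-1}(l)$ if $d_{n-1}(l)>0$, and $f^*(l)=0$ otherwise. If $y$ is safe at time $n$, then
\[
\E[H_{n-1}(y-X)]\le H_n(y)+\frac{pq}{s_n}\bigl[(1-u)f^*(k-1)+uf^*(k)\bigr].
\]
\end{lemma}

\begin{proof}
(i) Let $\zeta=K_n-np$. Since $\zeta\ge\sigma_n^2/(10s_n)$ implies $K_n\ge k+1$,
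\[
H_n(y)\ge H_n(k+1)\ge\frac A2\Pr\Bigl\{\frac{\sigma_n^2}{10s_n}\le\zeta\le\frac{As_n}2\Bigr\}.
\]
We have $\E[\zeta^4]\le3\sigma_n^4+\sigma_n^2\le3\sigma_n^2s_n^2$. By H\"older's inequality,
\[
\E[\zeta_+]=\tfrac12\E[|\zeta|]\ge\frac{\sigma_n^3}{2\sqrt{\E[\zeta^4]}}\ge\frac{\sigma_n^2}{4s_n}.
\]
The Paley--Zygmund inequality for $\zeta_+$ now gives $\Pr\{\zeta\ge\sigma_n^2/(8s_n)\}\ge\sigma_n^2/(64s_n^2)$.
Chebyshev's inequality gives $\Pr\{\zeta>As_n/2\}\le\sigma_n^2/(128s_n^2)$. Subtracting proves (i).

(ii) By Lemma \ref{step}(i), $d_{n-1}(k)f_{n-1}(k)\le d_{n-1}(k-1)f_{n-1}(k-1)$. Hence $H_{n-1}$ is convex on
$[k-1,k+1]$, and $\E[H_{n-1}(y-X)]\le\E[H_{n-1}(y-B)]$. The difference $\E[H_{n-1}(y-B)]-H_n(y)$ is affine in $u$.
It therefore suffices to show, for $j=k$ and $j=k+1$, that
\[
\E[H_{n-1}(j-B)]-H_n(j)=\E\bigl[\bigl(d_{n-1}(K_{n-1})-d_n(K_n)\bigr)\mathbf{1}\{K_n\ge j\}\bigr]
\]
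is at most $pqf^*(j-1)/s_n$.

Put $d(x)=(A-x_+/s_n)_+$ and $x=K_{n-1}-(n-1)p$, and write $K_n=K_{n-1}+B$. Then $d_{n-1}(K_{n-1})\le d(x)$ and
$d_n(K_n)=d(x+B-p)$. If $K_{n-1}\ge j$, the indicator equals one, and $x-p>0$ because $j>np$. Since $d$ is convex on
$[0,\infty)$, Jensen's inequality shows that this case contributes at most zero. The only other case is
$K_{n-1}=j-1$ and $B=1$, which has probability $pf_{n-1}(j-1)$. There the difference is at most
$d(x)-d(x+q)\le q/s_n$, and it is at most zero if $d_{n-1}(j-1)=0$.
\end{proof}

\begin{lemma}\label{small}
For every $A\ge24$ there is $\alpha_0\in(0,1)$, depending only on $A$, such that $g_n(l)\ge f_n(l)/2$ whenever
$\alpha\le\alpha_0$, $np\ge\tau/2$ and $d_n(l)>0$.
\end{lemma}

\begin{proof}
We may assume $0\le l\le n$, and we have $l<np+As_n$. We claim that $\Pr\{K_n\ge l\}\ge t$ for some $t\in(0,1]$
depending only on $A$. By the Berry--Esseen theorem, this holds when $\sigma_n$ exceeds a suitable $\sigma_*(A)$.
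Let $\sigma_n\le\sigma_*$. If $p\ge1/2$, then
\[
\Pr\{K_n\ge l\}\ge p^n\ge e^{-2nq}\ge e^{-4\sigma_*^2}.
\]
If $p<1/2$, then $np\le2\sigma_*^2$, so $l$ is bounded in terms of $A$. The case $l=0$ is trivial, and for $l\ge1$,
\[
f_n(l)\ge\Bigl(\frac{np}{l}\Bigr)^lq^n\ge\Bigl(\frac{\tau}{2l}\Bigr)^le^{-4\sigma_*^2}.
\]
This proves the claim. By Lemma \ref{ratio},
\[
\alpha\ge\sum_{j\ge l}\bigl(f_n(j)-g_n(j)\bigr)\ge\Bigl(1-\frac{g_n(l)}{f_n(l)}\Bigr)t,
\]
so we can take $\alpha_0=t/2$.
\end{proof}

\subsection*{Completion of the proof}

Take $A=\max\{24,\,1536\,C_1/\tau\}$, let $\alpha_0$ be given by Lemma \ref{small}, and suppose that
$\alpha\le\alpha_0$. If $p\ge\tau/2$, put $n_0=0$. Otherwise let $n_0$ be the least $n$ with $np\ge\tau/2$, so that
$n_0p\le\tau$. By Lemma \ref{small} and $g_0=f_0$,
\begin{equation}\label{half}
g_n(l)\ge\tfrac12f_n(l)\qquad\text{whenever }n\ge n_0\text{ and }d_n(l)>0 .
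\end{equation}
We prove by induction that
\begin{equation}\label{claim}
R_n(y)\le\frac{\tau\eta}{6}H_n(y)\qquad\text{for all }n\ge n_0\text{ and all }y .
\end{equation}
If $n\ge1$ and $y$ is not safe, (\ref{claim}) follows from Lemma \ref{loss}, Lemma \ref{corr}(i) and the choice of
$A$. The case $n=n_0$ is now immediate. Indeed, $R_0\le0$; and if $n_0\ge1$, every safe $y$ exceeds $1$, so that
$R_{n_0}(y)\le0$ by Lemma \ref{start}.

Let $n>n_0$, and let $y\le b_n$ be safe. By (\ref{half}), $f^*\le2g_{n-1}$. Combining (\ref{rec}), the induction
hypothesis, Lemma \ref{corr}(ii) and Lemma \ref{step}(i), we obtain
\[
R_n(y)\le\frac{\tau\eta}6H_n(y)+\frac v3\Bigl(\frac{\tau}{s_n}-\kappa_{n-1}\Bigr)
\bigl[(1-u)g_{n-1}(k-1)+u\,g_{n-1}(k)\bigr].
\]
The last term is at most zero by (\ref{kap}). Thus (\ref{claim}) holds for all $y\le b_n$. If $b_n$ is finite, then
$g_n(l)=0$ for $l\ge b_n$, and (\ref{half}) gives $H_n(b_n)=0$. Hence $R_n(y)=R_n(b_n)\le0$ for $y>b_n$. This
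completes the induction.

Finally, take $y=n+1$ in (\ref{claim}). Since $H_n(n+1)=0$, we get
\[
\Pr\{S_j\ge b_j\fs j\le n\}=F_n(n+1)\le G_n(n+1)=\Pr\{K_j\ge b_j\fs j\le n\}.
\]
Letting $n\to\infty$ proves the theorem.

\section{Proof of Theorem \ref{explicit}}

Adding centered noise to a path that has crossed a boundary, and appealing to a bound on the median of the noise,
loses a factor of two. This device is familiar from L\'evy's maximal inequality; for Bernoulli noise the median
bound goes back to Jogdeo and Samuels \cite{JS}. We recover the factor by running two independent copies of the
walk and following the one that leads. The construction is a discrete analogue of the L\'evy--Tanaka description of
the modulus of Brownian motion.

\begin{lemma}\label{two}
Let $X_i$ be independent random variables in $[0,1]$. For each $i$, let $Q_i(x)$, $x\in[0,1]$, be a Markov kernel
such that the distribution $Q_i(x)$ has mean $x$. Let $Y_i$ be independent with distributions $\E[Q_i(X_i)]$. Let
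$b_n\in\mathbb{R}\cup\{\infty\}$, $c\in\mathbb{R}$ and $\theta>0$. Suppose that, for every $n$ and all independent
$Y'_1,\ldots,Y'_n$ with distributions of the form $\frac12\bigl(Q_i(x_i)+Q_i(x'_i)\bigr)$,
\begin{equation}\label{hyp}
\sum_{i\le n}\E[Y'_i]\ge b_n+c-\tfrac12\quad\text{implies}\quad\Pr\Bigl\{\sum_{i\le n}Y'_i\ge b_n\Bigr\}\ge\theta .
\end{equation}
Then, in the notation of Theorem \ref{explicit}, $\beta(c)\le\psi(\alpha/(2\theta))$.
\end{lemma}

\begin{proof}
By monotone convergence we may restrict $n$ to $\{1,\ldots,N\}$. Let $(X'_i)$ be an independent copy of $(X_i)$,
with partial sums $S'_n$. Put
\[
(Z_i,Z'_i)=\begin{cases}(X_i,X'_i)&\text{if }S_{i-1}\ge S'_{i-1},\\ (X'_i,X_i)&\text{otherwise.}\end{cases}
\]
Each pair $(X_i,X'_i)$ is exchangeable and independent of the earlier pairs. Hence the sequence $(Z_i,Z'_i)$ has
the same distribution as the sequence $(X_i,X'_i)$. Let
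\[
T_n=\max(S_n,S'_n),\qquad M_n=\tfrac12(S_n+S'_n)=\tfrac12\sum_{i\le n}(Z_i+Z'_i).
\]
If $T_i\ne T_{i-1}+Z_i$, the lead has changed at step $i$. The new lead is at most $1$, so $T_i\le M_i+1/2$. Given
$n$, let $j$ be the last such step up to $n$, or $j=0$ if there is none. Then
\begin{equation}\label{lead}
T_n\le M_j+\tfrac12+\sum_{j<i\le n}Z_i .
\end{equation}
For $0\le j\le N$, let $E_j$ be the event that
\begin{equation}\label{Ej}
M_j+\sum_{j<i\le n}Z_i\ge b_n+c-\tfrac12
\end{equation}
for some $n$ with $\max(j,1)\le n\le N$. By (\ref{lead}), some $E_j$ occurs whenever one of the two copies reaches
the boundary $b_n+c$. The events $D_j=E_j\setminus\bigcup_{l>j}E_l$ are disjoint and have the same union as the
$E_j$. Therefore
\[
\sum_j\Pr(D_j)\ge1-(1-\beta(c))^2 .
\]

Given all the pairs, draw $Y_i$ from $Q_i(Z_i)$, independently for different $i$. The sequence $(Y_i)$ has the
distribution stated in the lemma. Let $\mathcal{G}_j$ be the $\sigma$-field generated by all the unordered pairs
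$\{Z_i,Z'_i\}$ and by the variables $Z_i$ with $i>j$. The events $E_l$ with $l\ge j$ belong to $\mathcal{G}_j$, and
hence so does $D_j$. On $D_j$, the least admissible $n$ satisfying (\ref{Ej}) is also determined by
$\mathcal{G}_j$.

Given $\mathcal{G}_j$, the $Y_i$ are independent. Their distributions are $\frac12(Q_i(Z_i)+Q_i(Z'_i))$ for
$i\le j$ and $Q_i(Z_i)$ for $i>j$. The conditional mean of $Y_1+\cdots+Y_n$ is thus the left side of (\ref{Ej}). By
(\ref{hyp}), on $D_j$ this sum is at least $b_n$ with conditional probability at least $\theta$. Summing over $j$
gives $\alpha\ge\theta\,[1-(1-\beta(c))^2]$, which is the assertion.
\end{proof}

\begin{lemma}\label{med}
Let $U$ be a finite sum of independent Bernoulli variables, let $k$ be an integer, and let $0\le t\le\ln2$. If
$\E[U]\ge k-1+t$, then $\Pr\{U\ge k\}\ge1-e^{-t}$.
\end{lemma}

\begin{proof}
We use two published facts. First, among sums of a given number of independent Bernoulli variables with a given
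total mean, the expectation of any function of the sum is minimized by an integer constant plus a binomial variable
\cite[Corollary 2.1]{H56}. Second, a binomial distribution has a median within $\ln2$ of its mean \cite{Hamza}.
Together they show that $\Pr\{U'\ge k\}\ge1/2$ for every Bernoulli sum $U'$ with $\E[U']>k-1+\ln2$.

Let $\lambda>\ln2-t$, and form $U'$ by adding to $U$ a further $r$ independent Bernoulli variables of mean
$\lambda/r$. Then $\Pr\{U<k\}(1-\lambda/r)^r\le\Pr\{U'<k\}\le1/2$. Let $r\to\infty$, and then let
$\lambda\downarrow\ln2-t$.
\end{proof}

\begin{lemma}\label{BE}
Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\E[|\xi_i|^3]\le\rho\,\E[\xi_i^2]<\infty$ for all $i$.
Then $\Pr\{\sum_i\xi_i\ge-1.7\rho\}\ge1/2$.
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the variance of the sum. If $\sigma\le1.7\rho$, use Cantelli's inequality. Otherwise put
$t=1.7\rho/\sigma<1$. By the Berry--Esseen theorem in the form of \cite{Shev}, the distribution function of the
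standardized sum differs from $\Phi$ by at most $0.56\sum_i\E[|\xi_i|^3]/\sigma^3\le0.33\,t$. By concavity,
$\Phi(t)\ge1/2+0.34\,t$ on $[0,1]$. The lemma follows.
\end{proof}

\subsection{Proof of (I)}

Let $Q_i(x)$ be the Bernoulli distribution with mean $x$. Then the $Y'_i$ in (\ref{hyp}) are Bernoulli variables.
Since $\ln2<0.7$, Lemma \ref{med} gives (\ref{hyp}) with $c=1/5$ and $\theta=1/2$. It also gives (\ref{hyp}) with
$c=0$ and $\theta=1-e^{-1/2}$, for which $1/(2\theta)<1.28$. Now apply Lemma \ref{two}.

\subsection{Proof of (II)}

Write $\lambda=\mu_i\in[0,1]$. Let $Q_i(x)$ give mass $x\,e^{-\lambda}\lambda^{l-1}/l!$ to each integer $l\ge1$,
with $0^0=1$, and let it give the remaining mass to $0$. This kernel is affine in $x$, and
$\E[Q_i(X_i)]=Q_i(\lambda)$ is the Poisson distribution with mean $\lambda$. Each $Y'_i$ in (\ref{hyp}) therefore
has distribution $Q_i(x)$ for some $x\in[0,1]$.

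The first three factorial moments of $Q_i(x)$ are $x$, $x\lambda$ and $x\lambda^2$. With $\bar x=1-x$, its mass at
$0$ is at most $\bar x+x\lambda/2$. Let $\xi=Y'_i-x$. Then $\E[\xi^2]=x(\bar x+\lambda)$, and
\begin{align*}
\E[|\xi|^3]&=\E[\xi^3]+2x^3\Pr\{Y'_i=0\}\\
&\le x\bigl[\bar x(1-2x+2x^2)+3\lambda\bar x+\lambda^2+\lambda x^3\bigr]\\
&\le x\bigl[\bar x+3\lambda\bar x+\lambda+\lambda x\bigr]\le\tfrac52\,x(\bar x+\lambda).
\end{align*}
The last step uses $3\lambda\bar x\le\frac32\bar x+\frac32\lambda\bar x$. So Lemma \ref{BE} applies with
$\rho=5/2$. If $\sum_{i\le n}\E[Y'_i]\ge b_n+3.5$, then $\sum_{i\le n}Y'_i\ge b_n-0.75$ with probability at least
$1/2$. As this sum and $b_n$ are integers, (\ref{hyp}) holds with $c=4$ and $\theta=1/2$.

\subsection{Proof of (III) and (IV)}

Under the hypothesis of (III), Strassen's theorem \cite{Strassen} provides a coupling of $X_i$ and $Y_i$ with
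$\E[Y_i\mid X_i]=X_i$. Let $Q_i(x)$ be the conditional distribution of $Y_i$ given $X_i=x$, taken to be the point
mass at $x$ on the exceptional null set. The $Y'_i$ lie in $[0,1]$, so Lemma \ref{BE} applies with $\rho=1$. This
gives (\ref{hyp}) with $c=2.2$ and $\theta=1/2$.

For (IV), replace $X_i$, $Y_i$ and $a_n$ by $1-X_i$, $1-Y_i$ and $n-a_n$. The hypotheses of (I) and (III) are
preserved. In the Poisson case, use the kernel that assigns to $x$ the distribution of $1-Y$, where $Y$ has
distribution $Q_i(1-x)$. It is affine and integer valued, and it satisfies the same moment bound. The proof of (II)
therefore applies without change.

\section{Proof of Theorem \ref{inverse}}

\subsection{Proof of (I)}

We have $\{\bn_\gamma\le\ell_\gamma\}=\{S_{\lfloor\ell_\gamma\rfloor}\ge\gamma\}$, and the same holds for
$\bm_\gamma$ and $K_n$. The union of these events is the crossing event for the upper boundary
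$b_n=\inf\{\gamma:\lfloor\ell_\gamma\rfloor=n\}$. The first identity follows from Theorem \ref{exact}(I), the
supremum being attained by the Bernoulli distribution.

With $n=\lceil u_\gamma\rceil-1$, we have
\[
\{\bn_\gamma\ge u_\gamma\}=\{S_n<\gamma\}\subseteq\{S_n\le\gamma\},\qquad
\{\bm_{\gamma+1}\ge u_\gamma\}=\{K_n\le\gamma\}.
\]
The last event has probability less than one, so $\gamma<n$. Thus $a_n=\sup\{\gamma:\lceil u_\gamma\rceil-1=n\}$ is
a lower boundary, and Theorem \ref{exact}(II) bounds the second supremum from above.

For the reverse bound, let $X_i$ equal $1-h$ with probability $\mu/(1-h)$ and $0$ otherwise, where $0<h<1-\mu$. At
least $\gamma+1$ nonzero observations are then needed to reach $\gamma$. As $h\downarrow0$, the times of the nonzero
observations converge in distribution to $\bm_1,\bm_2,\ldots$. This gives the reverse bound for every finite set of
thresholds, and hence for every set. This part of the argument needs no restriction on the level.

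\subsection{Proof of (II) and (III)}

Let $\Pi$ be the Poisson process with arrival times $\Gamma_j$. In Theorem \ref{explicit}(II) and (IV), take
$Y_1+\cdots+Y_n=\Pi(n\mu)$.

For $n=\lfloor t_\gamma/\mu\rfloor$,
\[
\{\mu\bn_\gamma\le t_\gamma\}=\{S_n\ge\gamma\},\qquad\{\Pi(n\mu)\ge\gamma-4\}\subseteq\{\Gamma_{\gamma-4}\le t_\gamma\}.
\]
For $n=\lceil t'_\gamma/\mu\rceil$,
\[
\{\mu(\bn_\gamma-1)\ge t'_\gamma\}\subseteq\{S_n\le\gamma\},\qquad
\{\Pi(n\mu)\le\gamma+4\}\subseteq\{\Gamma_{\gamma+5}\ge t'_\gamma\}.
\]
In the second case only finitely many thresholds can share the same $n$, by (\ref{gam}). Form boundaries from the
levels $\gamma-4$ and $\gamma+4$ as in the proof of (I). Each probability in (\ref{band}) is then at most
$\psi(\delta/2-\delta^2/8)=\delta/2$. This proves (II).

For (III), fix a finite set of thresholds. The distributions used in the proof of (I) show that, for every $\mu$,
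\[
\Pr\{\mu\bm_\gamma\le t_\gamma\fs\gamma\}\le\frac\delta2,\qquad
\Pr\{\mu(\bm_{\gamma+1}-1)\ge t'_\gamma\fs\gamma\}\le\frac\delta2 .
\]
As $\mu\downarrow0$, the variables $\mu\bm_j$ converge jointly in distribution to the $\Gamma_j$, which have no
atoms. Pass to the limit, and then let the finite set increase to the whole set of thresholds.

\section{The Role of the Hypotheses}

\emph{Independence.} Toss fair coins until $S_n-n/2$ first equals a positive integer $r$, and set $X_i=1/2$
afterwards. Every $X_i$ has conditional mean $1/2$ given the past. Let $N$ be even, let $b_N=N/2+r$, and let all
other $b_n$ be infinite. By the reflection principle,
\[
\Pr\{S_N\ge b_N\}=2\Pr\{K_N\ge b_N\}-\Pr\{K_N=b_N\}.
\]
Take $r=\lfloor z\sqrt N\rfloor$ with $z>0$ fixed, and let $N\to\infty$. The ratio of the two crossing
probabilities tends to $2$, however large $z$ is, and a bounded shift of the boundary does not change this limit.
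So neither comparison theorem extends to variables that merely have a constant conditional mean.

\medskip
\noindent\emph{Integer boundaries.} Inspect only $S_1$, at a level $b\in(\mu,1)$. A Bernoulli variable reaches $b$
with probability $\mu$. The variable with values in $\{0,b\}$ and mean $\mu$ reaches it with probability $\mu/b$.
So Theorem \ref{exact} fails for real boundaries, at arbitrarily small levels.

\medskip
\noindent\emph{The restriction on the level.} Let $X_i\equiv1/2$, and inspect only $S_N$, at the level $N/2$ with
$N$ even. The crossing probability is $1$, while the Bernoulli crossing probability tends to $1/2$ as $N\to\infty$.
Hence $\alpha_0\le1/2$.

\end{document}
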